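# Attaining Fair Performance Metrics: Minimum Cuts and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

*If every group is easy to classify, must some classifier score well on a fair performance metric?* We answer this question for the multiclass, multigroup metrics of Hiranandani, Narasimhan and Koyejo. Suppose that group $g$ has a classifier with error at most $\epsilon_g$ on each of $k$ classes. For metrics that treat classes alike and weight groups and pairs of groups arbitrarily, we determine the worst-case optimal value as $k\to\infty$. It is the value of a small linear program, and a weighted sum of minimum cuts when $\sum_g\epsilon_g\le1$. For exactly fair classifiers, we determine the worst-case accuracy exactly for every $k$. It has a threshold at $\sum_g\epsilon_g=1$. With equal errors, it tends to $1-\sum_g\epsilon_g$ below the threshold, decays like $1/\log k$ at the threshold, and decays polynomially above it.

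## 1 Introduction

A fair performance metric charges a classifier for its mistakes and for the differences between its confusion rates on different groups. Hiranandani et al. [1] show how to recover such a metric from an oracle's pairwise preferences. Their procedure rests on the intersection $\mathcal R^1\cap\dots\cap\mathcal R^m$ of the rate sets of the $m$ groups, of which it needs only a small sphere around random guessing.

We ask whether this intersection contains a *good* classifier and, more generally, what value of the elicited metric can be attained. With two classes, fairness costs no more than the error bound of the hardest group. With more classes, Putzel and Lee [4] found experimentally that three groups cost more than two, and expected the trend to continue.

We show that the trend ends in a collapse. To make two groups look alike, one must reproduce the other's mistakes. It can only do so through its own noisy predictions, which creates new mistakes that must be reproduced in turn. With many classes, this cascade dies out precisely when the groups' errors sum to less than one. For example, take 1000 classes and 90% recall on every class in every group. The fair accuracy that can be guaranteed is 80% for two groups, 23% for ten and 11% for twenty.

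**Contributions.**

- Below the threshold, we bound the optimum of every metric in [1] by a weighted sum of minimum cuts (Theorem 1).
- For class-symmetric metrics, we find the limiting worst-case optimum on both sides of the threshold. One random population is asymptotically worst for all these metrics at once (Theorem 2).
- We give an exact formula for the worst-case accuracy under exact fairness, for every number of classes and groups (Theorem 3).

All guarantees are attained by post-processing. All impossibility results hold for arbitrary randomized, group-aware classifiers.

**Notations.** We write $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$. The indicator vector of $A\subseteq[m]$ is $\mathbf 1_A$, the identity matrix is $I$, and the all-ones matrix is $J$. A *stochastic* matrix is nonnegative with unit row sums. Matrix inequalities are entrywise.

## 2 Background

A *population* is a distribution of an input $X$, a group $G\in[m]$ and a class $Y\in[k]$, where $m,k\ge2$. As in [1], a classifier consists of one randomized rule $h^g$ per group. Its rate matrices are
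$$S^g_{ij}=\mathbb P(h^g=j\mid Y=i,G=g).$$
We identify a rate matrix with its off-diagonal entries, and let $\mathcal R^g$ be the set of rate matrices attainable in group $g$. The *recall* of class $i$ is $S^g_{ii}$, and the *balanced accuracy* is the average recall. A classifier is *exactly fair* if $S^1=\dots=S^m$. This is multiclass equalized odds.

If $R\in\mathcal R^g$ and $T$ is stochastic, then $RT\in\mathcal R^g$: replace each prediction $l$ by $j$ with probability $T_{lj}$. This operation is called *post-processing* [3, 4].

### 2.1 Fair Performance Metric

Let $t^g_i=\mathbb P(G=g\mid Y=i)$ and $\mathbf s_{ij}=(S^1_{ij},\dots,S^m_{ij})$.

**Definition 1** (Fair performance metric [1]). For nonnegative weights $a_{ij},b^{uv}_{ij}$ and a trade-off $\lambda\in[0,1]$, the cost of a classifier is
$$\Psi=\sum_{i\ne j}F_{ij}(\mathbf s_{ij}),\qquad F_{ij}(\mathbf x)=(1-\lambda)a_{ij}\sum_gt_i^gx_g+\lambda\sum_{u<v}b^{uv}_{ij}|x_u-x_v|.$$

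We omit the normalization of the weights, which only rescales $\Psi$ and reparametrizes $\lambda$. Each $F_{ij}$ is *sublinear*, meaning subadditive and positively homogeneous. Define
$$\kappa^g_{ij}=\min_{A\ni g}F_{ij}(\mathbf 1_A).$$
This is the minimum cut between $g$ and a sink, in the graph that joins $u$ to $v$ with capacity $\lambda b^{uv}_{ij}$ and joins $u$ to the sink with capacity $(1-\lambda)a_{ij}t^u_i$.

A metric is *class-symmetric* if $F_{ij}=F/k$ for all $i\neq j$, where
$$F(\mathbf x)=\sum_g\alpha_gx_g+\sum_{u<v}\beta_{uv}|x_u-x_v|,\qquad\alpha_g,\beta_{uv}\ge0.$$
For such metrics we write $\kappa_g=\min_{A\ni g}F(\mathbf 1_A)$.

### 2.2 Problem Statement

**Assumption 1.** For each group $g$ there is $R^g\in\mathcal R^g$ with $R^g_{ii}\ge1-\epsilon_g$ for all $i$, where $0<\epsilon_g<1/2$.

Throughout, we put
$$\sigma=\sum_g\epsilon_g,\qquad\theta_g=\frac{\epsilon_g}{1-\epsilon_g}<1.$$
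We seek the worst case, over populations satisfying Assumption 1, of two quantities: the smallest attainable cost $\Psi$, and the largest accuracy of an exactly fair classifier.

### 2.3 Two Classes: Warmup

Let $k=2$ and $\epsilon=\max_g\epsilon_g$. In off-diagonal coordinates, each $\mathcal R^g$ is convex and contains $(0,1)$, $(1,0)$ and a point with both coordinates at most $\epsilon$. It therefore contains $(\epsilon,\epsilon)$. Exact fairness is thus possible at accuracy $1-\epsilon$, however many groups there are. This is the familiar picture from [3].

## 3 Geometry of the Product Set $\mathcal R^1\times\dots\times\mathcal R^m$

Our first proposition lets groups reproduce one another's mistakes in prescribed amounts. The matrix $Q^g$ describes the mistakes originating in group $g$, after the whole cascade has been taken into account. The coefficient $c^{ug}_{ij}$ specifies how much of them group $u$ adopts.

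**Proposition 1** (Error copying). *Let $R^1,\dots,R^m$ be stochastic with $R^g_{ii}\ge1-\epsilon^g_i$. Let $c^{ug}_{ij}\ge0$, for $u,g\in[m]$ and $i,j\in[k]$, satisfy*
$$c^{uu}_{ij}\ge\epsilon^u_i,\qquad\sum_g\max_jc^{ug}_{ij}\le1.$$
*Then there are stochastic matrices $T^u$ and $Q^g$ such that*
$$(R^uT^u)_{ij}=\sum_gc^{ug}_{ij}Q^g_{ij}\qquad\text{for all }u\text{ and all }i\ne j.$$

Copying every mistake to every group requires $\sigma\le1$. To go further, we use the fact that a cascade on $k$ classes must eventually revisit classes.

Let $\mathcal W$ be the set of finite words over $[m]$ with no two equal consecutive letters, including the empty word $\varnothing$. Give $w=g_1\cdots g_l$ the weight $\theta_w=\theta_{g_1}\cdots\theta_{g_l}$, with $\theta_\varnothing=1$. Let $\mathcal W_k$ consist of the $k$ heaviest words, breaking ties arbitrarily, and set
$$Z_k=\sum_{w\in\mathcal W_k}\theta_w.$$

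**Proposition 2** (A common rate matrix). *Under Assumption 1, there are stochastic matrices $T^g$ and $S$ such that $R^1T^1=\dots=R^mT^m=S$ and $S_{ii}=1/Z_k$ for every $i$.*

## 4 Copying Plans and Hard Populations

### 4.1 Copying Plans

For class-symmetric metrics, we summarize a strategy by a matrix whose size does not depend on $k$.

**Definition 2** (Plan). A *plan* is a nonnegative matrix $M$, with rows $u\in[m]$ and columns $c\in\{0,\dots,m\}$, such that
$$\sum_{c=0}^mM_{uc}\le1,\qquad M_{uu}\ge\epsilon_u(1-M_{u0})\qquad\text{for all }u.$$
Its cost is $\sum_{c=0}^mF(M_{\cdot c})$. We let $V(F)$ be the minimum cost of a plan.

Under a plan, group $u$ guesses uniformly with probability $M_{u0}$, and makes a mistake of group $g$'s kind with probability $M_{ug}$. The second constraint says that a group can avoid its own kind of mistake only by guessing. Computing $V(F)$ is a linear program of size polynomial in $m$.

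### 4.2 Look-alike Populations

We next describe populations on which no classifier does appreciably better than a plan.

**Definition 3** (Look-alike population). Let $\pi_1,\dots,\pi_m$ be involutions of $[k]$. Given $Y=i$ and $G=g$, the input is $X=i$ with probability $1-\epsilon_g$ and $X=\pi_g(i)$ with probability $\epsilon_g$.

Each group thus has its own pairs of confusable classes. Predicting $X$ verifies Assumption 1. The law of $(Y,G)$ does not affect the rate sets and can be chosen freely.

**Lemma 1.** *In a look-alike population, every $S\in\mathcal R^g$ satisfies $S_{\pi_g(i),j}\ge\theta_gS_{ij}$ for all $i,j$.*

For $w=g_1\cdots g_l$, write $\pi_w=\pi_{g_1}\circ\dots\circ\pi_{g_l}$. Call a class $j$ *$L$-free* if the classes $\pi_w(j)$, for $w\in\mathcal W$ with $|w|\le L$, are distinct.

**Lemma 2** (Classifiers are nearly plans). *Let $L\ge1$, and suppose that all but a $1/L$ fraction of the classes in a look-alike population are $L$-free. Then every classifier and every class-symmetric metric satisfy*
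$$\Psi\ge V(F)-\frac2L\sum_gF(\mathbf 1_{\{g\}}).\tag{1}$$
*Moreover, every exactly fair classifier has balanced accuracy at most $(1-\sigma)_++2\sigma/L$.*

## 5 Guarantees

The first guarantee covers every metric in Definition 1, and allows the errors to depend on the class.

**Theorem 1.** *Suppose that $R^g\in\mathcal R^g$ satisfy $R^g_{ii}\ge1-\epsilon^g_i$, where $\sum_g\epsilon^g_i\le1$ for every $i$.*

*(a) For every fair performance metric, some post-processing has*
$$\Psi\le\sum_i\sum_g\epsilon^g_i\max_{j\ne i}\kappa^g_{ij}.$$

*(b) Some post-processing is exactly fair and has recall at least $1-\sum_g\epsilon^g_i$ on each class $i$.*

In part (a), the mistakes of group $g$ are copied by exactly the groups on its side of a minimum cut. The next theorem and its corollary show that this is asymptotically optimal for class-symmetric metrics. They also cover $\sigma>1$.

**Theorem 2.** *(a) Under Assumption 1, for every class-symmetric metric, some post-processing has $\Psi\le V(F)$.*

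*(b) Let $k\ge m^6$ be even and let $L=\lfloor\frac13\log_mk\rfloor-1$. Form a look-alike population from $m$ independent uniformly random perfect matchings of $[k]$. With probability at least $1-2Lk^{-1/3}\ge1/2$, it satisfies the hypothesis of Lemma 2, so that (1) holds for all classifiers and all class-symmetric metrics.*

*Consequently, for fixed $F$ and $\epsilon_1,\dots,\epsilon_m$, the worst-case optimal cost tends to $V(F)$ as $k\to\infty$ through even values.*

**Corollary 1.** *(a) If $\sigma\le1$, then $V(F)=\sum_g\epsilon_g\kappa_g$.*

*(b) If $\epsilon_g=\epsilon$, $\alpha_g=\frac{1-\lambda}m$ and $\beta_{uv}=\frac\lambda{m(m-1)}$ for all groups, then*
$$V(F)=\min\{\epsilon,\ (1-\lambda)m\epsilon,\ 1-\lambda\}.$$

The three terms in (b) are the costs of ignoring fairness, copying all mistakes, and guessing. Suppose that $m\epsilon\ge1$ in the population of Theorem 2(b). Then, whichever trade-off $\lambda$ is elicited, either ignoring fairness or ignoring the input is asymptotically optimal.

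For exact fairness, no limit is needed.

**Theorem 3.** *For all $k,m\ge2$, the minimum over populations satisfying Assumption 1 of the best accuracy of an exactly fair classifier is exactly $1/Z_k$. The minimum is attained by a population in which $Y$ is independent of $G$.*

**Corollary 2** (Threshold). *As $k\to\infty$, the accuracy $1/Z_k$ decreases to $(1-\sigma)_+$. For fixed $m\ge3$ and $\epsilon_g=\epsilon$,*
$$\frac1{Z_k}=\begin{cases}1-m\epsilon+o(1)&\text{if }m\epsilon<1,\\[3pt](1+o(1))\dfrac{m-1}{m\log_{m-1}k}&\text{if }m\epsilon=1,\\[8pt]\Theta(k^{-\gamma}),\quad\gamma=1-\log_{m-1}\frac{1-\epsilon}\epsilon,&\text{if }m\epsilon>1.\end{cases}$$
*For even $k$, the worst-case balanced accuracy has the same limit and the same orders of decay.*

The middle case shows that the $O(1/\log k)$ gap in Theorem 2 cannot be improved in general. Indeed, take $m\epsilon=1$ and $\lambda=1-\epsilon$ in Corollary 1(b). Then $V(F)=\epsilon$, while Proposition 2 always gives cost $\epsilon(1-1/Z_k)$.

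## 6 Numerical Illustration

The table evaluates the formula $1/Z_k$ when every $\epsilon_g$ equals $0.1$. The threshold is at $m=10$.

| | $m=2$ | $m=5$ | $m=10$ | $m=20$ |
|---|---|---|---|---|
| $k=2$ | 0.900 | 0.900 | 0.900 | 0.900 |
| $k=10$ | 0.800 | 0.623 | 0.500 | 0.500 |
| $k=100$ | 0.800 | 0.525 | 0.312 | 0.238 |
| $k=1000$ | 0.800 | 0.507 | 0.230 | 0.114 |
| $k\to\infty$ | 0.800 | 0.500 | 0 | 0 |

## 7 Related Work

The metrics and rate sets come from [1]. That paper and its successor [2] study how to identify a metric, and do not bound its optimal value. Post-processing for equalized odds is due to Hardt et al. [3], and Putzel and Lee [4] give the multiclass linear program. Other work characterizes or computes optimal fair multiclass classifiers for a given distribution [5, 6, 7]. In particular, Wang et al. [5] use Blackwell's comparison of experiments [10]. Limits on fair accuracy in binary problems appear in [8, 9]. To our knowledge, none of these works gives the threshold, the cut formula or the exact worst case.

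In Blackwell's language, an exactly fair rate matrix is a common garbling of $m$ experiments. With more than two classes, a most informative common garbling need not exist [11]. Theorems 1(b) and 3 quantify how good a common garbling can always be found.

The closest technical precedent is the work of Alvim et al. [12] on differential privacy over graphs. Lemma 1 turns exact fairness into such a privacy constraint, and the impossibility half of Theorem 3 uses their argument of chaining inequalities along paths and summing a row. Their matching mechanisms require graph symmetry, whereas Proposition 2 handles arbitrary confusion patterns. The words in $\mathcal W$ are Smirnov words, whose generating function is classical [13]. The level-set identity used for Corollary 1 is that of the Lovász extension [14].

## 8 Discussion Points and Future Work

- **Eliciting with useful classifiers.** Let $S$ be the matrix of Proposition 2 and let $0<\xi\le1$. Replacing every queried $S^g$ by $(1-\xi)S+\xi S^g$ multiplies all cost differences by $\xi$. The procedure of [1] can therefore be run on classifiers with recall at least $(1-\xi)/Z_k$, with the oracle's noise amplified by $1/\xi$. Its first stage uses exactly fair queries, and by Theorem 3 these cannot be guaranteed accuracy above $1/Z_k$.

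- **Average accuracy is not enough.** Let $k=mn+1$ and split the first $k-1$ classes into $m$ blocks of size $n$. Let $X=Y$, except that in group $g$ class $k$ produces a uniform element of block $g$. Each group has balanced accuracy $1-1/k$. An exactly fair $S$ satisfies $S_{kj}\ge S_{jj}/n$ for all $j<k$, so its balanced accuracy is at most $1/m+1/k$. A single hard class can thus destroy the conclusion of Theorem 1(b) for the others.

- **What causes the collapse.** In a balanced look-alike population with equal errors, predicting $X$ already gives all groups the same recalls and the same distribution of predictions. The whole cost comes from equalizing *which* mistakes are made.

- **Open cases.** For general trade-offs, our lower bound is asymptotic in $k$ and requires class symmetry. The exact worst case for finite $k$ and arbitrary class weights remains open. We have also assumed that population rates are known.

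## 9 Conclusion

Accurate classifiers for each group guarantee a useful fair classifier, for any number of classes, exactly when their worst-class errors sum to less than one. Below this threshold, minimum cuts give the limiting worst-case value of every class-symmetric fair performance metric. At or above it, exact fairness can drive accuracy to zero.

# Appendices

## A Proofs of Section 3

**Proof of Proposition 1.** Let $E^g=\operatorname{diag}(\epsilon^g_1,\dots,\epsilon^g_k)$. Since $R^g\ge I-E^g$, we can write
$$R^g=I-E^g+E^gP^g$$
with $P^g$ stochastic. For any stochastic matrices $T^1,\dots,T^m$, put
$$Q^g=P^gT^g,\qquad C^u_{ij}=\sum_gc^{ug}_{ij}Q^g_{ij}.$$
The hypotheses on $c$ imply that $C^u\ge E^uQ^u$ and that the row sums of $C^u$ are at most one. Increase the diagonal of $C^u$ to obtain a stochastic matrix $S^u$. Now consider the map
$$(T^u)_u\longmapsto(S^u-E^uQ^u+E^uT^u)_u.$$
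Each output is nonnegative. Its row sums equal one, because $E^uQ^u$ and $E^uT^u$ have the same row sums. The map is continuous, so Brouwer's theorem gives a fixed point among tuples of stochastic matrices. At this point,
$$S^u=(I-E^u)T^u+E^uP^uT^u=R^uT^u.$$
The off-diagonal entries of $S^u$ are those of $C^u$, as required. ∎

**Proof of Proposition 2.** By Assumption 1, $R^g=(I+\theta_gP^g)/(1+\theta_g)$ with $P^g$ stochastic.

*Counting words.* For $x>0$, let $n(x)$ be the number of words in $\mathcal W$ of weight at least $x$. Let $n_g(x)$ count those that do not begin with $g$. These numbers are finite and vanish for $x>1$. Deleting the first letter shows that exactly $n_g(x/\theta_g)$ words of weight at least $x$ begin with $g$. Hence, for $0<x\le1$ and each $g$,
$$n(x)=1+\sum_un_u(x/\theta_u),\qquad n(x)=n_g(x)+n_g(x/\theta_g).\tag{2}$$
By the definition of $Z_k$,
$$Z_k=\int_0^1\min\{k,n(x)\}\,dx.\tag{3}$$

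*Building layers.* We define $k\times k$ matrices $H(x)$ and $K^g(x)$, all zero for $x>1$, while maintaining two properties:

1. All entries of $K^g(x)$ lie in $[0,1]$.
2. If $n(x)\le k$, every row of $K^g(x)$ sums to $n_g(x)$.

Let $\theta=\max_g\theta_g$. We proceed through the intervals $(\theta^{l+1},\theta^l]$ for $l=0,1,\dots$, so that every $K^g(x/\theta_g)$ is defined before $x$ is reached. Let $B(x)$ be the entrywise maximum of $I$ and the $m$ matrices $P^gK^g(x/\theta_g)$. By property 1, its entries lie in $[0,1]$.

If $n(x)>k$, set $H(x)=J$.

If $n(x)\le k$, then also $n(x/\theta_g)\le k$. By property 2, the rows of $P^gK^g(x/\theta_g)$ sum to $n_g(x/\theta_g)$. By the first identity in (2), the rows of $B(x)$ sum to at most $n(x)$. In each row, raise the entries from left to right, never above one, until the sum is $n(x)$. This is possible because $n(x)\le k$. Call the result $H(x)$.

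In both cases $B(x)\le H(x)\le J$. Define
$$K^g(x)=H(x)-P^gK^g(x/\theta_g).\tag{4}$$
Property 1 follows at once, and property 2 follows from the second identity in (2).

*Integrating.* By induction, these matrices are step functions of $x$ on each interval. They are also bounded, so their integrals $\bar H$ and $\bar K^g$ over $(0,1]$ exist. Each $H(x)$ with $x\le1$ has unit diagonal and row sums $\min\{k,n(x)\}$. By (3), the matrix $S=\bar H/Z_k$ is stochastic with diagonal $1/Z_k$.

Since $\int_0^1K^g(x/\theta_g)\,dx=\theta_g\bar K^g$, integrating (4) gives
$$\bar H=(I+\theta_gP^g)\bar K^g.$$
Thus $T^g=(1+\theta_g)\bar K^g/Z_k$ is nonnegative and satisfies $R^gT^g=S$. Finally, $R^g$ is invertible because $\theta_g<1$, and $R^gT^g\mathbf 1=\mathbf 1=R^g\mathbf 1$. Hence $T^g\mathbf 1=\mathbf 1$. ∎

## B Proofs of Section 4

**Proof of Lemma 1.** A classifier on inputs in $[k]$ is a stochastic matrix $T$, and its rates are $S_{ij}=(1-\epsilon_g)T_{ij}+\epsilon_gT_{\pi_g(i),j}$. Since $\pi_g$ is an involution,
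$$S_{\pi_g(i),j}-\theta_gS_{ij}=(1-\epsilon_g)(1-\theta_g^2)\,T_{\pi_g(i),j}\ge0.\qquad∎$$

**Proof of Lemma 2.** Fix a classifier with rate matrices $S^u$.

*Sorting mistakes into types.* The cells $(\pi_w(j),j)$, with $j$ an $L$-free class and $|w|\le L$, are all distinct. Such a cell is diagonal only when $w=\varnothing$. Put $\omega_l=1-l/L$.

We split each off-diagonal cell among the types $0,\dots,m$. If the cell is $(\pi_w(j),j)$ as above and $w$ begins with $g$, assign a fraction $\omega_{|w|}$ to type $g$ and the rest to type $0$. Assign all other off-diagonal cells wholly to type $0$. Writing $\phi_c(i,j)$ for the fraction assigned to type $c$, define
$$M_{\cdot c}=\frac1k\sum_{i\ne j}\phi_c(i,j)\,\mathbf s_{ij}.$$
Then $M\ge0$. Since the fractions sum to one and $F$ is sublinear,
$$\sum_cM_{uc}=1-\frac{\operatorname{tr}S^u}k\le1,\qquad\sum_cF(M_{\cdot c})\le\Psi.\tag{5}$$

*The second plan constraint.* For $|w|\le L$, let
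$$x^u_w=\frac1k\sum_{j\ L\text{-free}}S^u_{\pi_w(j),j}.$$
The cells are distinct, so $\sum_wx^u_w\le1$. Let $\sum'$ range over the words of length at most $L-1$ that do not begin with $u$, and put
$$O_u=\sum\nolimits'\omega_{|w|}x^u_w=x^u_\varnothing+\sum_{g\in[m]\setminus\{u\}}M_{ug}.$$
For each of these words, Lemma 1 gives $x^u_{uw}\ge\theta_ux^u_w$. Therefore
$$M_{uu}=\sum\nolimits'\omega_{|w|+1}\,x^u_{uw}\ge\theta_u(O_u-1/L).$$
At most $k/L$ classes fail to be $L$-free, so $\operatorname{tr}S^u/k\le x^u_\varnothing+1/L$. Together with (5), this gives $O_u\ge1-M_{u0}-M_{uu}-1/L$. Put $\eta=2/L$. Substituting and using $\theta_u/(1+\theta_u)=\epsilon_u$, we obtain
$$M_{uu}\ge\epsilon_u(1-M_{u0}-\eta).\tag{6}$$

*Repairing the plan.* Let $M^\circ$ have $M^\circ_{uu}=1$ for each $u$ and zeros elsewhere. The affine expression $M_{uu}-\epsilon_u(1-M_{u0})$ is at least $-\epsilon_u\eta$ at $M$, and equals $1-\epsilon_u\ge\epsilon_u$ at $M^\circ$. Hence $(M+\eta M^\circ)/(1+\eta)$ is a plan. By (5) and sublinearity, its cost is at most $\Psi+\eta\sum_gF(\mathbf 1_{\{g\}})$. This proves (1).

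*Exact fairness.* If the classifier is exactly fair, all rows of $M$ coincide. Let $z\in[0,1]$ be the common value of $M_{u0}$. By (5) and (6), the balanced accuracy is
$$1-z-\sum_gM_{gg}\le(1-z)(1-\sigma)+\sigma\eta\le(1-\sigma)_++2\sigma/L.\qquad∎$$

## C Proofs of Section 5

**Proof of Theorem 1.** For $i\ne j$, choose a set $A^g_{ij}\ni g$ attaining $\kappa^g_{ij}$, and let $A^g_{ii}=[m]$. Set $c^{ug}_{ij}=\epsilon^g_i$ if $u\in A^g_{ij}$, and $c^{ug}_{ij}=0$ otherwise. These coefficients satisfy the hypotheses of Proposition 1. The resulting classifier has
$$\mathbf s_{ij}=\sum_g\epsilon^g_iQ^g_{ij}\mathbf 1_{A^g_{ij}}\qquad(i\ne j).$$
By sublinearity, $\Psi\le\sum_i\sum_g\epsilon^g_i\sum_{j\ne i}Q^g_{ij}\kappa^g_{ij}$. Part (a) follows because each $Q^g$ is stochastic.

For (b), take every $A^g_{ij}=[m]$. All groups then have the same off-diagonal rates, and those in row $i$ sum to at most $\sum_g\epsilon^g_i$. ∎

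**Proof of Theorem 2.** (a) Let $M$ be an optimal plan. If $M_{u0}<1$, set $c^{ug}_{ij}=M_{ug}/(1-M_{u0})$. If $M_{u0}=1$, set $c^{ug}_{ij}=1$ for $g=u$ and $0$ otherwise. By Definition 2, Proposition 1 applies with $\epsilon^g_i=\epsilon_g$.

Let group $u$ guess uniformly with probability $M_{u0}$, and use the post-processing $T^u$ otherwise. With $Q^0=J/k$, the off-diagonal rates are
$$\mathbf s_{ij}=\sum_{c=0}^mQ^c_{ij}M_{\cdot c}.$$
This includes the groups with $M_{u0}=1$, whose other entries in $M$ vanish. By sublinearity,
$$\Psi\le\frac1k\sum_{i\ne j}\sum_cQ^c_{ij}F(M_{\cdot c})\le\sum_cF(M_{\cdot c})=V(F).$$

(b) The number $N$ of words of length at most $L$ satisfies $N\le m^{L+1}\le k^{1/3}$. Fix $j$ and reveal the classes $\pi_w(j)$ in order of word length, stopping at the first repetition.

Before a repetition occurs, each step reveals the partner of a class whose partner in the relevant matching is still unknown. This partner is uniform on a set that contains all unseen classes, of which there are at least $k-N$, and at most $N$ seen classes. Hence
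$$\mathbb P(j\text{ is not }L\text{-free})\le\frac{N^2}{k-N}\le2k^{-1/3}.$$
By Markov's inequality, the fraction of classes that are not $L$-free exceeds $1/L$ with probability at most $2Lk^{-1/3}$. This is at most $1/2$, since $k^{1/3}\ge2^{L+1}\ge4L$.

The statement about the limit follows from (a) and Lemma 2, because $L\to\infty$. ∎

**Proof of Corollary 1.** For $\mathbf x\in[0,1]^m$, integrating term by term gives
$$F(\mathbf x)=\int_0^1F(\mathbf 1_{\{g:\,x_g>s\}})\,ds.\tag{7}$$
In particular, $F(\mathbf x)\ge\kappa_gx_g$ for every $g$. The cost of a plan is therefore at least
$$F(M_{\cdot0})+\sum_g\epsilon_g\kappa_g(1-M_{g0}).$$
Applying (7) to $M_{\cdot0}$ writes this as an average over its level sets $U$. Hence
$$V(F)\ge\min_{U\subseteq[m]}\Big\{F(\mathbf 1_U)+\sum_{g\notin U}\epsilon_g\kappa_g\Big\}.\tag{8}$$

(a) We have $F(\mathbf 1_U)\ge\kappa_g$ for each $g\in U$. As $\sigma\le1$, it follows that $F(\mathbf 1_U)\ge\sum_{g\in U}\epsilon_g\kappa_g$, and (8) gives $V(F)\ge\sum_g\epsilon_g\kappa_g$. Conversely, let $A_g\ni g$ attain $\kappa_g$. The columns $M_{\cdot0}=0$ and $M_{\cdot g}=\epsilon_g\mathbf 1_{A_g}$ form a plan of exactly this cost.

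(b) For $|U|=s$,
$$F(\mathbf 1_U)=(1-\lambda)\frac sm+\lambda\frac{s(m-s)}{m(m-1)},$$
which is concave in $s$. Thus $\kappa_g=\min\{1/m,1-\lambda\}$, and the minimum in (8) occurs at $s=0$ or $s=m$. This gives the claimed lower bound.

For the upper bound, consider three plans, with all unspecified entries zero:

- The plan $M_{uu}=\epsilon$ has cost $\epsilon$.
- The plan $M_{u0}=1$ has cost $1-\lambda$.
- When $m\epsilon\le1$, the plan $M_{ug}=\epsilon$ for all $u,g\in[m]$ has cost $(1-\lambda)m\epsilon$.

When $m\epsilon>1$, the last cost is at least $1-\lambda$, so the third plan is not needed. ∎

**Proof of Theorem 3.** Proposition 2 gives an exactly fair classifier of accuracy $1/Z_k$ under every class distribution.

For the converse, take $\mathcal W_k$ as the set of classes. Since every $\theta_g<1$, this set contains $\varnothing$ and is closed under deleting the first letter. Let $\pi_g$ exchange $w$ and $gw$ whenever $gw\in\mathcal W_k$, and fix all other classes. Form the look-alike population with $\mathbb P(Y=w)=\theta_w/Z_k$, independently of $G$.

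An exactly fair rate matrix $S$ satisfies Lemma 1 for every group. Deleting the letters of $w$ one at a time gives $S_{\varnothing,w}\ge\theta_wS_{ww}$. Summing over the row of $\varnothing$,
$$\sum_{w\in\mathcal W_k}\theta_wS_{ww}\le1.\tag{9}$$
The left side is $Z_k$ times the accuracy. ∎

**Proof of Corollary 2.** The sums $Z_k$ increase to $Z=\sum_{w\in\mathcal W}\theta_w$. Suppose that $Z<\infty$, and let $W_g$ be the total weight of the words beginning with $g$. Then $W_g=\theta_g(Z-W_g)$, so $W_g=\epsilon_gZ$. It follows that $Z=1+\sigma Z$. Hence $\sigma<1$ and $1/Z=1-\sigma$.

Within $\mathcal W_k$, the same count holds as an inequality and gives $Z_k\le1+\sigma Z_k$. Thus $\sigma<1$ implies $Z<\infty$. This proves that $1/Z_k\to(1-\sigma)_+$.

Now let all errors equal $\epsilon$, and put $\theta=\epsilon/(1-\epsilon)$ and $\zeta=(m-1)\theta$. The numbers $\zeta-1$ and $m\epsilon-1$ have the same sign. There are $m(m-1)^{l-1}$ words of length $l\ge1$, with total weight $\frac m{m-1}\zeta^l$. The longest word in $\mathcal W_k$ has length $D=\log_{m-1}k+O(1)$, and $\mathcal W_k$ contains all shorter words. Therefore $Z_k=\frac m{m-1}D+O(1)$ when $\zeta=1$, and $Z_k=\Theta(\zeta^D)=\Theta(k^\gamma)$ when $\zeta>1$.

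For balanced accuracy, the lower bound $1/Z_k$ is again Proposition 2. Theorem 2(b) and Lemma 2 give the upper bound $(1-\sigma)_++O(1/\log k)$, which settles the limit and the case $m\epsilon=1$. When $m\epsilon>1$, inequality (9) gives
$$\frac1k\sum_wS_{ww}\le\frac1{k\theta^D}=O(k^{-\gamma}).\qquad∎$$
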